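# Quicklink Selection Beyond 1 − 1/e: A Cube-Root Advantage in the Number of Trails

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quicklink selection asks for $k$ pages of a website that, shown as shortcuts, give the largest expected benefit over $m$ user trails. Chakrabarti, Kumar, and Punera proved that a greedy algorithm has approximation ratio $1-1/e$. We give a randomized polynomial-time algorithm whose expected ratio is at least $1-1/e+m^{-1/3-o(1)}$ on every instance. The greedy ratio can be as low as $1-1/e+O(m^{-1/2})$. Assuming the randomized Exponential Time Hypothesis, we prove that the exponent $1/3$ is optimal. If all noticeabilities are at most a fixed $a$, our algorithmic and hardness results hold with $(1-e^{-a})/a$ in place of $1-1/e$.

**Keywords:** Quicklinks, Trails, Maximum coverage, Hardness of approximation

## 1. INTRODUCTION

A user who searches for a university may really want its library or its course catalog. A search engine can save her several clicks by listing these pages, called *quicklinks*, under the homepage. Chakrabarti, Kumar, and Punera [7] turned the choice of quicklinks into an optimization problem over recorded browsing trails, in which each displayed page is noticed with some probability. Their main theorem says that the greedy algorithm QL-Alg achieves a $1-1/e$ fraction of the optimum.

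The problem contains maximum coverage, so no larger constant is possible unless P = NP [11]. This leaves open how the best ratio depends on the amount of data. By how much can an efficient algorithm exceed $1-1/e$ on $m$ trails, if nothing else is assumed about the website?

**Our contributions.** We determine the exponent of this advantage. Fix a rational upper bound $a\in(0,1]$ on the noticeabilities, and let $\rho(a)=(1-e^{-a})/a$. Taking $a=1$ covers all instances.

First, we give a randomized polynomial-time algorithm whose expected ratio for $m\ge3$ is at least
$$\rho(a)+m^{-1/3}\exp\big(-C_a(\ln\ln m)^2\big),$$
where $C_a$ depends only on $a$ (Theorem 13). The budget, the lengths of the trails, and the number of trails through a page are unrestricted. The algorithm spends a small part of its budget at random and then re-optimizes.

Second, under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves $\rho(a)+m^{-1/3+\varepsilon}$ for any fixed $\varepsilon>0$ (Theorem 3). This holds even when benefits are click counts. The hard instances may have quasi-polynomially more pages than trails.

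With $a=1$, both results also apply to maximum coverage on a universe of $m$ elements. The results are asymptotic, and we report no experiments.

**Organization.** Section 2 reviews earlier work. Section 3 recalls the model and proves the hardness result. Section 4 develops the algorithm, and Section 5 lists open questions.

## 2. RELATED WORK

Three lines of work are relevant: guarantees for coverage, improvements over random solutions, and hardness reductions.

**Coverage guarantees.** The greedy ratio is at least $1-(1-1/k)^k$ [16], and linear programming gives $1-(1-1/d)^d$ when each element lies in at most $d$ sets [1]. Improvements are also known when the budget is a constant fraction of the number of sets [12], and for small sets or geometric sets [2, 5]. Barman, Fawzi, and Fermé [4] proved that $\rho(a)$ is the optimal constant for coverage in which every set succeeds with the same probability $a$. Our subject is the term after this constant. We know of no published guarantee with advantage $m^{-1/3-o(1)}$.

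**Improving on random solutions.** Barak et al. [3] beat the random assignment for certain bounded-degree constraint problems. They fix some variables at random, optimize the others, and use hypercontractivity. We follow this outline, but must handle a budget and long trails with arbitrary overlaps. Our concave relaxation is the Poisson relaxation used in [10], and guessing one page is partial enumeration [16]. A surplus near $m^{2/3}$ also appears for hypergraph cuts [14].

**Hardness reductions.** Feige's reduction [11] makes consistent choices cover exactly and inconsistent choices cover independently. We obtain this effect with a sequence of adaptive queries, which reduces the error to nearly $1/k$. Random blocks of a constraint system are used by Dinur and Manurangsi [9]. Lemma 5 uses the container method of Kleitman and Winston [15], and the final subsampling follows Trevisan [18].

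## 3. FORMULATION

### 3.1 Background

We use the model of [7]. A website has a set $V$ of pages and a multiset $P$ of $m$ trails, each starting at the root. Page $u$ has noticeability $\alpha_u\in[0,a]$ and benefit $B'_p(u)\ge0$ on trail $p$. The benefit is zero off the trail and increases along it.

Each displayed page $u$ is noticed independently with probability $\alpha_u$. The user takes the noticed link furthest along her trail, which is the one of largest benefit. The value of a set $Q$, written $B(P,Q)$ in [7], is therefore
$$f(Q)=\sum_{p\in P}\mathbb E\max\{B'_p(u):u\in Q\text{ is noticed}\},\qquad \max\emptyset=0.$$

Let $0=\beta_0<\beta_1<\cdots$ list zero and the benefit values of a trail $p$. Its *layers* are the sets $L=\{u:B'_p(u)\ge\beta_i\}$ for $i\geq1$, with weights $w_L=\beta_i-\beta_{i-1}$. We regard layers of different trails as distinct.

**Observation 1.** *The layers of each trail are nested, and*
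$$f(Q)=\sum_L w_L\Big(1-\prod_{u\in Q\cap L}(1-\alpha_u)\Big).$$
*In particular, $f$ is non-decreasing and submodular.*

**Problem 2 (Quicklink selection).** *Given an integer $k\ge1$, maximize $f(Q)$ subject to $|Q|\le k$.*

We write OPT for the optimum and $\rho$ for $\rho(a)$. Hidden constants may depend on $a$.

### 3.2 Hardness

Randomized ETH asserts that 3SAT has no bounded-error subexponential algorithm. By sparsification [13], this excludes time $2^{o(N_0)}$ for formulas with $N_0$ clauses.

**Theorem 3.** *Assume randomized ETH, and fix a rational $a\in(0,1]$ and $\varepsilon>0$. No randomized polynomial-time algorithm has expected ratio at least $\rho(a)+m^{-1/3+\varepsilon}$ on all instances with $m$ trails, for all large $m$. This holds even if every noticeability is $0$ or $a$ and every benefit is the number of clicks from the root along the trail.*

We use Dinur's quasi-linear PCP theorem [8] in its bounded-degree form. It maps a formula in polynomial time to a system of two-variable constraints over a fixed alphabet, with $N$ variables and $N_0\le N\le N_0(\log N_0)^{O(1)}$. Each variable occurs in at most $d$ constraints. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $gN$ constraints. Here $d$ and $g>0$ are constants.

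Assume that $\varepsilon<1/3$ and that $N$ is large. Choose $\lambda=(\ln N)^{O(1)}$ with $N/\lambda=o(N_0)$, and set
$$q=\lfloor N^{1/10}\rfloor,\quad T=q^2,\quad r=\lfloor\sqrt q\rfloor,\quad k=q^{r+1},$$
$$\tau=\frac1{\lambda T},\qquad \delta=\frac{\lambda\ln^2N}{q},\qquad \Lambda=\lceil Tq^{1/\varepsilon}\rceil .$$
Then $\ln k=o(q)$, and every polynomial in $N$ is $k^{o(1)}$.

**Blocks and profiles.** Form an array of *blocks* with $T$ rows and $q$ columns. Each block contains each variable independently with probability $\tau$. Then draw $k$ independent *profiles*, each of which *owns* one uniformly random block in every row. Chernoff and union bounds give the following with probability $1-o(1)$.

(R1) Every block has $(1\pm o(1))\tau N$ variables. Two distinct blocks share at most $(1+o(1))\tau^2N$ variables and are joined by $O(\tau^2N)$ constraints.

(R2) Two profiles agree in at most a $2/q$ fraction of the rows. Any $i\le r$ blocks from distinct rows are jointly owned by between $k/(2q^i)$ and $2k/q^i$ profiles.

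A *label* is a block together with an assignment to its variables. Two labels *conflict* if they violate a constraint that has one variable in each block.

A *page* is a profile together with an assignment to the union of its blocks that satisfies all constraints inside this union. Thus a page has $T$ labels, with no conflicts among them. The number of pages is $n\le k\,2^{O(N/\lambda)}=2^{o(N_0)}$.

Lemmas 4–7 concern an unsatisfiable formula.

**Lemma 4.** *There are constants $C_0,\xi>0$ with the following property for $M=\lceil C_0/\tau\rceil$. If no $M$ blocks carry at least half of a nonempty set $\mathcal C$ of labels, then at least $\xi|\mathcal C|^2$ ordered pairs in $\mathcal C$ conflict.*

*Proof.* Delete the labels on the $M$ most used blocks. The remainder $\mathcal C'$ has more than half of the labels, and each block carries at most a $1/M$ fraction of it.

Let $\phi(v)$ be the fraction of labels in $\mathcal C'$ whose block contains $v$. By (R1), the average of $\phi$ is $(1\pm o(1))\tau$, and the average of $\phi^2$ is at most $(1+o(1))\tau^2+2\tau/M$. Hence at most $12N/C_0$ variables have $\phi(v)<\tau/2$.

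Give each variable, independently, its value in a random label of $\mathcal C'$ containing it, or any value if there is none. For large $C_0$, at least $gN/2$ constraints whose two variables have $\phi\ge\tau/2$ are violated. Therefore two independent random labels of $\mathcal C'$ violate at least $g\tau^2N/8$ constraints between them in expectation.

Pairs on the same block contribute $O(\tau N/M)$, which is at most half of this for large $C_0$. Any other pair contributes $O(\tau^2N)$, and only if it conflicts. So a constant fraction of the pairs conflict. □

**Lemma 5.** *With probability $1-o(1)$, the following holds for every set $\mathcal L$ of at most $\Lambda$ labels. At most $N^2\Lambda$ profiles have a page with more than $\delta T$ labels in $\mathcal L$.*

*Proof.* Fix the blocks and $\mathcal L$, and let $I\subseteq\mathcal L$ be conflict-free. Starting with $\mathcal C=\mathcal L$, repeat the following until $\mathcal C$ is empty.

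1. If some label of $I$ conflicts with at least $\xi|\mathcal C|/2$ labels of $\mathcal C$, choose one and delete those labels.
2. Otherwise keep only the labels that conflict with fewer than $\xi|\mathcal C|/2$ labels of $\mathcal C$. If more than half survive, Lemma 4 gives $M$ blocks carrying at least half of the survivors. Choose these blocks by a fixed rule, *mark* them, and delete their labels.

A label of $I$ is deleted only when its block is marked. Each round shrinks $\mathcal C$ by a constant factor and is specified by one of at most $\Lambda+1$ choices. So the blocks of $I$ lie in one of $\exp(O(\ln^2N))$ marked sets, and this family does not depend on $I$ or on the profiles. Each marked set has size $O(M\ln\Lambda)\le\delta qT/2$.

A random profile owns at most $\delta T/2$ blocks of a given marked set in expectation. It owns more than $\delta T$ with probability at most $e^{-\delta T/6}$. The probability that this happens for some marked set is therefore at most $e^{-q}\le1/(2k)$.

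It follows that this happens for $N^2\Lambda$ of the $k$ profiles with probability at most $2^{-N^2\Lambda}$. There are only $2^{O(N\Lambda)}$ choices of $\mathcal L$. □

Assume the conclusion of Lemma 5. For a set $Q$ of pages, let $\operatorname{ex}(Q)$ be $|Q|$ minus the largest number of its pages with a common profile. The next lemma shows that revealing labels quickly separates different profiles.

**Lemma 6.** *Let $|Q|\le k$. Choose $i$ independent uniform rows, and partition $Q$ by the labels in these rows. The expected sum of $\operatorname{ex}$ over the parts is at most $\Gamma k^{1+\varepsilon}(5\delta)^i$, where $\Gamma=qN^2\Lambda$.*

*Proof.* Let $n_S$ count the pages of $Q$ with profile $S$. For a set $H$ of profiles, let $w$ count the pages whose profile is outside $H$. Define
$$\Psi(Q)=\min_H\Big[\sum_{\{S,S'\}\subseteq H,\ S\ne S'}\min(n_S,n_{S'})+w|H|+\Gamma w^{1+\varepsilon}\Big].$$
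Then $\operatorname{ex}(Q)\le\Psi(Q)\le\Gamma k^{1+\varepsilon}$. It suffices to show that splitting any $Q$ by one random row leaves expected total potential at most $5\delta\Psi(Q)$.

Take a minimizing $H$. Enlarge it to $H'$ by adding the at most $\Gamma$ other profiles with $n_S>w/\Gamma$. This raises the first two terms by at most $w\Gamma$, so their new sum is at most $\Psi(Q)$. Call a page *light* if its profile is outside $H'$.

For the part with label $y$, use the profiles of $H'$ that own the block of $y$. The contribution of a pair $S,S'$, summed over the parts, is at most $\min(n_S,n_{S'})$. It vanishes unless $S$ and $S'$ agree in the chosen row. Likewise, a light page pays for a profile of $H'$ only if the two profiles agree there. By (R2), the first two terms have expected total at most $(2/q)\Psi(Q)$.

Let $w_y$ count the light pages with label $y$, and let $\mathcal L=\{y:w_y>\delta^{1/\varepsilon}w\}$, taken over all rows. Then $|\mathcal L|\le\Lambda$. The exceptional profiles of Lemma 5 have at most $N^2\Lambda w/\Gamma\le\delta w$ light pages. So the expected number of light pages whose label in the chosen row lies in $\mathcal L$ is at most $2\delta w$. Hence
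$$\mathbb E\sum_y w_y^{1+\varepsilon}\le2\delta w^{1+\varepsilon}+\delta w^{1+\varepsilon}.$$
Since $2/q+3\delta\le5\delta$, the lemma follows. □

**A random set of pages.** A *node* of depth $i\le r$ is a sequence of $i$ labels whose blocks are all owned by some profile. Let $s(\nu)$ count the profiles that own all blocks of node $\nu$.

Each node independently draws one of these profiles uniformly. A node of depth $r$ points to the drawn profile. A shallower node points to that profile's block in a uniformly random row. It thus points to block $b$ with probability $s_b/(Ts(\nu))$, where $s_b$ counts those of its $s(\nu)$ profiles that own $b$.

Every page starts at the empty node. When its node points to a block, the page drops out if its profile does not own that block. Otherwise it appends its own label for the block and continues. At depth $r$, it is *hit* if the node points to its profile. Let $X$ be the set of hit pages. Drawing pointers only when they are needed samples $X$ in time polynomial in $n$, $k$, and $N$.

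**Lemma 7.** *Every $Q$ with $|Q|\le k$ satisfies $\mathbb E(1-a)^{|Q\cap X|}\ge e^{-a}-k^{-1+\varepsilon+o(1)}$.*

*Proof.* Let $Q_\nu$ consist of the pages of $Q$ that have all labels of $\nu$. Write $c=|Q_\nu|$, $s=s(\nu)$, and $w=\operatorname{ex}(Q_\nu)$. Start these pages at $\nu$, let $Z_\nu$ be the number that are hit, and put
$$D(\nu)=\big((1-a/s)^c-\mathbb E(1-a)^{Z_\nu}\big)_+ .$$

At depth $r$ we have $D(\nu)\le w/s$. Indeed, the pages of a most frequent profile alone give expectation at least $(1-a/s)^c$ by convexity. Any other page is hit with probability $1/s$.

Now let $\nu$ be shallower, with random pointer $b$. Let $c_b$ count the pages of $Q_\nu$ whose profile owns $b$. These pages split among children $\nu y$ whose subtrees are independent. A product of numbers in $[0,1]$ falls by at most the sum of the decreases of its factors, so
$$D(\nu)\le \Delta(\nu)+\mathbb E_b\sum_{y\text{ on }b}D(\nu y),\tag{1}$$
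where $\Delta(\nu)=\big((1-a/s)^c-\mathbb E_b(1-a/s_b)^{c_b}\big)_+$.

We claim that $\Delta(\nu)=O(q^2w/s^2)$. For each profile $S$ counted by $s$,
$$\mathbb E_b\big[\mathbf 1\{S\text{ owns }b\}/s_b\big]=1/s.$$
If $w=0$, this identity and convexity give $\Delta(\nu)=0$.

For $w\ge1$, put $Y=-c_b\ln(1-a/s_b)$ and $t=ac/s$. By (R2), $s_b\ge\max(s/(4q),q/2)$, so $\mathbb EY\le t(1+4q/s)$. Jensen's inequality gives $\Delta(\nu)\le4qc/s^2$. This proves the claim when $c\le64qw/a$.

Suppose that $c>64qw/a$. The most frequent profile owns $b$ with probability at most $r/T+4/q\le1/2$. When it does not, $Y\le8aqw/s\le t/2$. Using $e^v\ge1+v+v_+^2/2$ and $t\geq 64q/s$, we get
$$\mathbb Ee^{-Y}\ge e^{-t}(1-4qt/s+t^2/16)\ge e^{-t}.$$
Thus $\Delta(\nu)=0$, and the claim is proved.

Unroll (1) from the empty node. A node of depth $i$ receives the coefficient $s(\nu)/(kT^i)$. Since $s(\nu)\ge k/(2q^i)$ and $k=q^{r+1}$, Lemma 6 gives
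$$D(\emptyset)\le O\Big(\frac{q^2}{k^2}\Big)\sum_{i=0}^r\frac{q^i}{T^i}\sum_{\nu\text{ of depth }i}\operatorname{ex}(Q_\nu)\le O(q^2\Gamma)\,k^{-1+\varepsilon}\sum_{i=0}^r(5\delta q)^i .$$
Here $5\delta q=q^{o(1)}$, so the right side is $k^{-1+\varepsilon+o(1)}$. Finally, $(1-a/k)^{|Q|}\ge e^{-a}-1/k$. □

*Proof of Theorem 3.* Draw $m=k^3N$ independent copies $X_1,\dots,X_m$ of $X$, and let
$$v(Q)=\frac1m\sum_i\big(1-(1-a)^{|Q\cap X_i|}\big).$$

If the formula is satisfiable, restrict a satisfying assignment to each of the $k$ profiles. Following the pointers with its labels always hits exactly one of these pages. This set has $v(Q)=a$.

If the formula is unsatisfiable, apply Lemma 7 and Hoeffding's inequality with deviation $1/k$. Except with probability $(n+1)^ke^{-2kN}=o(1)$, every feasible $Q$ has $v(Q)\le1-e^{-a}+k^{-1+\varepsilon+o(1)}$.

Give the $n$ pages noticeability $a$. Add a root followed by a chain of $nk$ pages, all with noticeability zero. Trail $i$ follows the chain and then visits $X_i$ in any order. With click counts as benefits,
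$$nkm\,v(Q)\le f(Q)\le(1+1/k)\,nkm\,v(Q).$$
The optimum in the unsatisfiable case is thus at most a $\rho+k^{-1+\varepsilon+o(1)}$ fraction of the lower bound $nkma$ for the satisfiable case.

Now $m^{-1/3+\varepsilon}=k^{-1+3\varepsilon-o(1)}$. In the satisfiable case, the supposed algorithm exceeds the unsatisfiable bound with probability at least $1/k$, because its ratio never exceeds one. Running it $O(k)$ times decides the formula with bounded error in time $2^{o(N_0)}$. □

## 4. ALGORITHMS

### 4.1 The greedy algorithm

We first check that a sharper analysis of QL-Alg cannot give our bound. The example is the standard one for greedy coverage.

**Observation 8.** *QL-Alg has ratio at most $1-1/e+O(m^{-1/2})$ on some instances with $m=k^2+k$ trails.*

*Proof.* Take pages $o_1,\dots,o_k,g_1,\dots,g_k$ with noticeability one. For each $i,j$, a trail visits $o_i$ with benefit $(1-1/k)^{j-1}/k^2$, and then $g_j$ with $1+1/k$ times this benefit. For each $i$, one further trail visits only $o_i$, with benefit $(1-1/k)^k/k$. The root has benefit zero.

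After $g_1,\dots,g_{j-1}$ are chosen, each $o_i$ has marginal value $(1-1/k)^{j-1}/k$, and $g_j$ has more. So QL-Alg selects all the $g_j$ and obtains $1-1/e+O(1/k)$. The $o_i$ together have value one. □

### 4.2 Completing a partial solution

The multilinear extension of $f$ is
$$F(x)=\sum_Lw_L\Big(1-\prod_{u\in L}(1-\alpha_ux_u)\Big).$$
Given $x\in[0,1]^V$ with $\sum_u x_u\le k$, pipage rounding [1, 6] finds in polynomial time a set $\mathrm{Round}(x)$ of at most $k$ pages with value at least $F(x)$.

For $S\subseteq V$, define the concave function
$$G_S(x)=\sum_Lw_L\Big(1-\prod_{u\in L\cap S}(1-\alpha_u)\cdot\exp\Big(-\sum_{u\in L\setminus S}\alpha_ux_u\Big)\Big),$$
and write $G=G_\emptyset$. Let $\mathrm{Val}(S)$ be its maximum over $x\in[0,1]^V$ with $|S|+\sum_{u\notin S}x_u\le k$. Set $\mathrm{Val}(S)=0$ if $|S|>k$.

The procedure $\mathrm{Complete}(S)$ solves this concave program to within $\mathrm{OPT}/m$, sets $x_u=1$ on $S$, and rounds. It returns the empty set if $|S|>k$. It takes polynomial time, and since $1-t\le e^{-t}$, its output has value at least $\mathrm{Val}(S)-\mathrm{OPT}/m$. The same inequality shows that $\mathrm{Val}(S)\le\mathrm{OPT}$.

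The function $\rho(\cdot)$ is strictly decreasing, with $\rho(0)=1$ by continuity.

**Lemma 9.** *For disjoint $S,T\subseteq V$,*
$$G_S(\mathbf 1_T)\ge\int_0^1f\big(S\cup\{u\in T:\rho(\alpha_u)\ge t\}\big)\,dt .$$

*Proof.* The functions $1-\alpha_u\mathbf 1\{t\le\rho(\alpha_u)\}$ are non-negative and non-decreasing in $t$, with integrals $e^{-\alpha_u}$. By Chebyshev's integral inequality, the integral of a product of them is at least the product of their integrals. Apply this in each layer. □

### 4.3 A sampling algorithm

Normalize $\mathrm{OPT}=1$. We use $m$ only as an upper bound on the number of trails, so we may assume it is large in terms of $a$. Set
$$\ell=\lceil\ln m\rceil,\quad\theta=1/\ell,\quad J=\lceil\log_2\log_2m\rceil,\quad\gamma=m^{-1/3}\ell^{-10J}.$$

Let $x$ maximize $G$, to within $1/m$, among feasible vectors supported on pages with $\alpha_u\ge a/2$. Let $R$ contain each page $u$ independently with probability $\theta x_u$. We show that completing $R$ succeeds whenever the simpler candidates fail, that is, whenever
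$$F(x),\ \mathrm{Val}(\emptyset),\ \max_u\mathrm{Val}(\{u\})\ \le\ \rho+2\gamma.\tag{2}$$

Write $z_u=\alpha_ux_u$ and $z(L)=\sum_{u\in L}z_u$. Let $\mathcal U$ be the family of layers with $z(L)\le2\ell$, and put $\hat w_L=w_Le^{-(1-\theta)z(L)}$. A layer of $\mathcal U$ is *active* if $z(L)\ge a/4$.

**Lemma 10.** *If (2) holds, then:*

*(i) $f(\{u\})=O(\gamma)$ for every page $u$;*

*(ii) $G(x)\ge\rho-O(\gamma)$;*

*(iii) $\sum_{L\in\mathcal U}\hat w_L\sum_{u\in L}z_u^2=O(\ell\gamma)$;*

*(iv) the active layers have total $\hat w$-weight $\Omega(1)$.*

*Proof.* Let $Q^*$ be optimal.

(i) Lemma 9 gives $\mathrm{Val}(\{u\})\ge\rho f(T\cup\{u\})+(1-\rho)f(\{u\})$ whenever $|T|<k$. Take $u\in Q^*$ with $f(\{u\})\ge1/k$ and $T=Q^*\setminus\{u\}$. This shows that $1/k=O(\gamma)$. By submodularity, some $T\subseteq Q^*$ with $|T|<k$ has $f(T)\ge1-1/k$. Use this $T$ with an arbitrary $u$.

(ii) Let $Q'=\{u\in Q^*:\alpha_u\ge a/2\}$. Lemma 9 gives
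$$\mathrm{Val}(\emptyset)\ge\rho+(\rho(a/2)-\rho)f(Q^*\setminus Q').$$
Hence $f(Q')\ge1-O(\gamma)$. With $x'=\mathbf 1_{Q'}$, we get $G(x)+1/m\ge G(x')\ge\rho f(Q')\ge\rho-O(\gamma)$.

(iii) Since $(1-t)e^t\le e^{-t^2/2}$ on $[0,1]$,
$$\sum_Lw_Le^{-z(L)}\Big(1-e^{-\sum_{u\in L}z_u^2/2}\Big)\le F(x)-G(x)=O(\gamma).$$
For $L\in\mathcal U$ we have $\sum_{u\in L}z_u^2\le2\ell$, so the bracket is at least $\sum_{u\in L}z_u^2/(4\ell)$. Also $\hat w_L\le e^2w_Le^{-z(L)}$.

(iv) Define $z'$ from $x'$, and choose $C$ with $1-e^{-C}=(1+\rho)/2$. The layers with $z'(L)\ge a/2$ have weight at least $f(Q')$. Those with $z'(L)>C$ have weight at most $2(\rho+2\gamma)/(1+\rho)$. Thus weight $\Omega(1)$ has $z'(L)\in[a/2,C]$. Moreover,
$$\sum_Lw_L\big(e^{-z(L)/2}-e^{-z'(L)/2}\big)^2=2G\Big(\frac{x+x'}2\Big)-G(x)-G(x')=O(\gamma).$$
So all but $O(\gamma)$ of that weight has $z(L)\in[a/4,C+1]$. Such layers are active and have $\hat w_L=\Omega(w_L)$. □

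From now on discard the pages with $x_u=0$, which can only lower $\mathrm{Val}(R)$. Every remaining page has $x_u\le2z_u/a$. Sums over layers now range over $\mathcal U$.

For a set $\sigma$ of pages, write $z^\sigma=\prod_{v\in\sigma}z_v$, and similarly for other vectors. Define
$$K(\sigma)=\sum_{L\supseteq\sigma}\hat w_L,\qquad h(u,\sigma)=\frac{K(\sigma\cup\{u\})}{\sqrt{K(\sigma)K(u)}},$$
$$A_j=\sum_u\sum_{|\sigma|=j}z_uz^\sigma K(\sigma\cup\{u\})\,h(u,\sigma).$$
Here $K(u)=K(\{u\})$, we allow $u\in\sigma$, and $h=0$ when its numerator vanishes. The quantity $A_j$ will measure the gain from reacting to $j$-tuples of sampled pages, and $A_1$ will bound the interference between these reactions.

Let $\mu=\sum_ux_u$. Under (2),
$$\sum_L\hat w_L\big(z(L)+z(L)^2\big)=O(1),\qquad K(u)=O(\gamma),\qquad\mu=\Omega(1/\gamma).\tag{3}$$
The first bound follows from $G(x)\le1$ and $(t+t^2)e^{-t/2}=O(1-e^{-t})$. The second follows from $\alpha_uK(u)\le f(\{u\})$. The third then follows from $\sum_uz_uK(u)=\sum_L\hat w_Lz(L)=\Omega(1)$.

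**Lemma 11.** *If (2) holds, then $\max_{1\le j\le J}A_j\ge m^{-1/3}\ell^{-2J}$.*

*Proof.* For a trail $p$ with an active layer, let $L_p$ be its smallest active layer. Let $\omega_p$ be the total $\hat w$-weight of its active layers. Nesting gives
$$K(\sigma)\ge\sum_{p:\,\sigma\subseteq L_p}\omega_p.\tag{4}$$
Ignore the trails with $\omega_p<1/(\ell m)$. The others still have total weight $\Omega(1)$.

Give trail $p$ mass $\omega_p$, and draw $v_1,\dots,v_{J+1}$ independently from $L_p$ in proportion to $z$. By Lemma 10(iii), the outcomes with a repeated page have mass $O(J^2\ell\gamma)=o(1)$.

For any other outcome put $d_i=K(\{v_1,\dots,v_i\})/\omega_p$. By (3) and (4), $m\ge d_1\ge\dots\ge d_{J+1}\ge1$. Some $j\le J$ has $d_{j+1}\ge\sqrt{d_j}/2$, since otherwise $d_{J+1}<m^{2^{-J}}/2\le1$. As $K(v_{j+1})\le m^{-1/3}$, this $j$ satisfies
$$h(v_{j+1},\{v_1,\dots,v_j\})=\frac{d_{j+1}}{\sqrt{d_j}}\sqrt{\frac{\omega_p}{K(v_{j+1})}}\ge\frac{m^{-1/3}}{2\sqrt\ell}.$$

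One value of $j$ works for outcomes of mass $\Omega(1/J)$. Using (4) and $z(L_p)\ge a/4$, we obtain
$$A_j\ge\Omega(1/J)\,\frac{(a/4)^{j+1}}{j!}\,\frac{m^{-1/3}}{2\sqrt\ell}\ge m^{-1/3}\ell^{-2J}.\qquad\square$$

**Lemma 12.** *Suppose (2) holds, and let $\kappa=\ell^{-4J}$. For $1\le j\le J$,*
$$\mathbb E\,\mathrm{Val}(R)\ge G(x)+e^{-4}\kappa\theta^jA_j-O(\kappa^2A_1)-O(\ell\gamma).$$

*Proof.* We construct a fractional completion of $R$. Take independent variables $\eta_v$ that equal $1$ and $-1$ with probability $\theta x_v$ each, and are zero otherwise. We may take $R=\{v:\eta_v=-1\}$. Define the mean-zero variables
$$y_u=\sum_{|\sigma|=j}h(u,\sigma)\,\eta^\sigma .$$

*Step 1: second moments.* For real numbers $c_u$, put $\tilde c_L=\sum_{u\in L}c_u/\sqrt{K(u)}$. The coefficient of $\eta^\sigma$ in $\sum_uc_uy_u$ is $K(\sigma)^{-1/2}\sum_{L\supseteq\sigma}\hat w_L\tilde c_L$. Orthogonality and Cauchy–Schwarz give
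$$\mathbb E\Big(\sum_uc_uy_u\Big)^2\le\sum_L\hat w_L\tilde c_L^2\sum_{\sigma\subseteq L}(2\theta x)^\sigma\le e^{8/a}\sum_L\hat w_L\tilde c_L^2,$$
because $2\theta\sum_{u\in L}x_u\le8/a$.

Apply this with $c_u=z_u\mathbf 1\{u\in L'\}$ and sum over $L'$ with weights $\hat w_{L'}$. Apply it also with $c_u=x_u$, for which $\tilde c_L^2\le O(\ell)\sum_{u\in L}x_u/K(u)$. The results are
$$\sum_L\hat w_L\,\mathbb E\Big(\sum_{u\in L}z_uy_u\Big)^2=O(A_1),\qquad\mathbb E\Big(\sum_ux_uy_u\Big)^2=O(\ell\mu).\tag{5}$$

*Step 2: truncation.* Condition on $Z=\{v:\eta_v\ne0\}$. Then $y_u$ is a degree-$j$ polynomial in uniform signs, with second moment
$$\sum_{\sigma\subseteq Z,\,|\sigma|=j}h(u,\sigma)^2\le\sum_{\sigma\subseteq Z,\,|\sigma|=j}\frac{K(\sigma\cup\{u\})}{K(u)}\le\sum_{L\ni u}\frac{\hat w_L}{K(u)}|Z\cap L|^j .$$
The last expression is a convex combination. (If $K(u)=0$, then $y_u=0$.) Since $\mathbb Ee^{|Z\cap L|}=O(1)$, the $t$-norm of $|Z\cap L|$ is $O(t)$ for all $t\ge1$.

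A degree-$j$ polynomial $\psi$ in uniform signs satisfies $\|\psi\|_s\le(s-1)^{j/2}\|\psi\|_2$ for $s\ge2$ [17, Theorem 9.21]. With $s=4\ell$, this and Minkowski's inequality give the unconditional bound
$$\|y_u\|_s\le\big(O(js^2)\big)^{j/2}\le\ell^{2j}.$$
Thus $\|\kappa y_u\|_s\le\theta/(4e)$. Let $\bar y_u$ be the point of $[-\theta/4,\theta/4]$ nearest to $\kappa y_u$. Then
$$\mathbb E(\bar y_u-\kappa y_u)^2\le\mathbb E\,|4\kappa y_u/\theta|^s\le m^{-4}.\tag{6}$$

*Step 3: the completion.* Put
$$b=\frac{|R|-\theta\mu+\sum_ux_u\bar y_u}{\mu},\qquad t_u=\bar y_u-b,\qquad X_u=(1-\theta+t_u)x_u .$$
By (3), (5), and (6), $|\mathbb Eb|\le m^{-2}$ and $\mathbb Eb^2=O(\gamma)$.

Call $R$ *typical* if $\big||R|-\theta\mu\big|\le\theta\mu/2$. This fails with probability at most $2e^{-\theta\mu/12}\le m^{-2}$. For typical $R$ we have $|t_u|\le\theta$, so $(1-2\theta)x_u\le X_u\le x_u$. Also $|R|+\sum_uX_u=\mu\le k$. Hence $\mathrm{Val}(R)\ge G_R(X)$.

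We compare $G_R(X)$ with $G(x)$ for typical $R$. The layers outside $\mathcal U$ have total weight at most $2G(x)\le2$. In each of them, the uncovered fraction in $G_R(X)$ is at most $e^{-(1-2\theta)z(L)}\le1/m$. These layers lose at most $2/m$.

For $L\in\mathcal U$, put
$$\Phi_L=\prod_{u\in L\cap R}(1-\alpha_u),\qquad D_L=\sum_{u\in L}z_ut_u.$$
The uncovered weight of $L$ is
$$\hat w_Le^{-D_L}\prod_{u\in L\cap R}(1-\alpha_u)e^{\alpha_uX_u}.$$
Each factor of the product is at most one and exceeds $1-\alpha_u$ by at most $z_u$. So the product is at most $\Phi_L+z(L\cap R)$. Since $|D_L|\le2$, there is an absolute constant $C$ such that
$$\mathrm{Val}(R)\ge G(x)-2/m+Y,$$
where
$$Y=\sum_L\hat w_L\Big(e^{-\theta z(L)}-\Phi_L+\Phi_LD_L-CD_L^2-Cz(L\cap R)\Big).$$

For every outcome, typical or not, $Y\le\sum_{v\in R}\alpha_vK(v)+O(1+|b|)$. By (3), this upper bound has second moment $O(1)$. Cauchy–Schwarz bounds its contribution on atypical outcomes by $O(1/m)$. Since $\mathrm{Val}(R)\ge0$,
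$$\mathbb E\,\mathrm{Val}(R)\ge G(x)+\mathbb EY-O(1/m).\tag{7}$$

*Step 4: the expectation of $Y$.* We have $\mathbb E\Phi_L=\prod_{u\in L}(1-\theta z_u)\le e^{-\theta z(L)}$, so the first two terms contribute a non-negative amount. By Lemma 10(iii), the last term costs $O(\gamma)$. By (3), (5), and (6),
$$\sum_L\hat w_L\,\mathbb ED_L^2=O(\kappa^2A_1+\gamma).$$

It remains to estimate the linear term. With $\Theta=\sum_L\hat w_Lz(L)\Phi_L=O(1)$, it equals
$$\kappa\sum_L\hat w_L\sum_{u\in L}z_u\,\mathbb E[\Phi_Ly_u]-\mathbb E[b\Theta]\pm O(m^{-2}).$$
The expectation $\mathbb E[\Phi_L\eta^\sigma]$ vanishes unless $\sigma\subseteq L$. In that case it equals
$$\theta^jz^\sigma\prod_{v\in L\setminus\sigma}(1-\theta z_v)\ge e^{-4}\theta^jz^\sigma .$$
So the first part of the linear term is at least $e^{-4}\kappa\theta^jA_j$.

Changing whether $v\in R$ changes $\Theta$ by at most $2\ell\alpha_vK(v)$. The Efron–Stein inequality and (3) give
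$$\operatorname{Var}\Theta\le\sum_v\theta x_v\big(2\ell\alpha_vK(v)\big)^2=O(\ell\gamma).$$
Therefore $|\mathbb E[b\Theta]|\le|\mathbb Eb|\,\mathbb E\Theta+\sqrt{\mathbb Eb^2\cdot\operatorname{Var}\Theta}=O(\ell\gamma)$. Substituting these estimates into (7) proves the lemma. □

The completion above is needed only for the analysis, since the concave program finds a nearly best one. This leads to the following algorithm.

```
Algorithm QL-Sample
  Compute x, maximizing G over pages of noticeability at least a/2.
  Put each page u in R independently with probability θ·x_u.
  Return the best of
    the output of QL-Alg, Round(x), Complete(∅),
    Complete({u}) for each page u, and Complete(R).
```

**Theorem 13.** *For every fixed rational $a\in(0,1]$ there is a constant $C_a$ with the following property. On every instance with $m\ge3$ trails and noticeabilities at most $a$, QL-Sample runs in polynomial time and returns a set $Q$ of at most $k$ pages with*
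$$\mathbb Ef(Q)\ge\Big(\frac{1-e^{-a}}a+m^{-1/3}e^{-C_a(\ln\ln m)^2}\Big)\mathrm{OPT}.$$
*Every outcome satisfies $f(Q)\ge(1-1/e)\,\mathrm{OPT}$.*

*Proof.* The last statement holds because the output of QL-Alg is a candidate [7]. If (2) fails, a deterministic candidate has value at least $\rho+2\gamma-1/m\ge\rho+\gamma$.

Otherwise choose $j\le J$ maximizing $A_j$. Then $A_1\le A_j$, and $\kappa=o(\theta^j)$. Lemmas 10(ii), 11, and 12 give
$$\mathbb E\,\mathrm{Val}(R)\ge\rho+\ell^{-6J}A_j-O(\ell\gamma)\ge\rho+\ell^{2J}\gamma-O(\ell\gamma)\ge\rho+2\gamma .$$
So $\mathrm{Complete}(R)$ has expected value at least $\rho+\gamma$.

Finally, $\ell^{10J}=\exp(O((\ln\ln m)^2))$. For small $m$, run the algorithm with a sufficiently large constant in place of $m$ and increase $C_a$. □

## 5. CONCLUSIONS AND FUTURE WORK

Under randomized ETH, the best polynomial-time ratio for quicklink selection with $m$ trails is $1-1/e+m^{-1/3\pm o(1)}$. The exponent is the same for every fixed bound $a$ on noticeability, with leading term $\rho(a)$. The algorithmic half is unconditional.

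Three questions remain. The first is the exact factor hidden in $m^{o(1)}$, where our algorithm loses by considering tuples of up to about $\log\log m$ pages. The second is whether the hardness result holds under the weaker assumption NP $\not\subseteq$ BPP. The third is whether a larger advantage is possible when the number of pages is comparable to the number of trails, a case that our reduction does not address.
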